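\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}

\newcommand{\sS}{\mathtt{S}}
\newcommand{\sQ}{\mathtt{Q}}
\newcommand{\sR}{\mathtt{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\renewenvironment{abstract}{\quotation}{\endquotation}

\title{\bfseries One protocol is enough: A short proof of the logical semantic entropy theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\bfseries\boldmath
Lastras et al.\ determined how many bits are needed to enable a receiver capable of deduction to prove a query. Suppose that the sender's statement entails the query and that the query entails the receiver's statement. Their logical semantic entropy $\Lambda$ then bounds the normalized expected cost from above, up to a vanishing term, and from below under an i.i.d.\ model. They use one coding architecture when the sender knows the receiver's statement and another when she does not. We give a short, self-contained proof in which a single protocol serves both cases. The sender finds the first suitable entry in a shared list and names only the block in which it lies. For a logic with $n$ models and any given distribution of such statements, a suitable list yields a protocol that never errs and uses at most $n\Lambda+4\log_2(n+1)+6$ bits on average. The i.i.d.\ lower bound follows, in both cases, from one conditioning step.
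\end{abstract}

\noindent
To direct a friend to a line in a book that you both own, it is often enough to give the page. If he knows something about the line, he can pick it out himself. The more he knows, the longer the pages can be, and the fewer digits the page number needs. You do not have to learn what he knows in order to benefit from it. You only need the right page length.

This observation is enough to prove the upper bounds in the main theorem of Lastras, Trager, Lenchner, Szpankowski, Wu, Squillante and Gray \cite{short}, which brings logical deduction into Shannon's model of communication.

{\bf Earlier work.}
The model, the function $\Lambda$ and the theorem are due to those authors, who build on Carnap and Bar-Hillel \cite{carnap}. Their proofs are deferred to the long paper \cite{long}; see also the later manuscript \cite{later}. As described in \cite{short}, a sender who knows the receiver's statement uses a codebook of approximating sets. A sender who does not know it uses a different scheme, consisting of an exchange of set sizes, a hash, and a rarely needed fallback message. We compare our proof with that description, and have not made a line-by-line comparison with the detailed proofs of \cite{long,later}.

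Our tools are classical. Random codebooks go back to Shannon \cite{shannon}, and naming the first random set that fits one's input appears in H{\aa}stad and Wigderson \cite{hw}. Our blocks are bins in the sense of Slepian--Wolf and Wyner--Ziv \cite{sw,wz}. Shared random sequences underlie the one-shot Wyner--Ziv schemes of Li and Anantharam \cite{la} and of Phan and Khisti \cite{pk}. The latter send a batch index together with a hash, and both allow a probability of error. Orlitsky \cite{orlitsky} studied interaction as a way to avoid errors, and our fallback message is taken from \cite{short}. The lower bound reveals the irrelevant positions to the decoder, a device familiar from source coding with distortion side information \cite{mwz}.

{\bf Our contribution.}
We combine these tools so that one protocol and one converse prove the whole theorem. Three choices keep the argument short. First, we treat only the sender who does not know the receiver's statement, since a sender who does know it can simulate the conversation. Second, position in the codebook takes the place of a hash function. Third, one bias is used for the whole codebook. This makes the main term of the cost linear in the sizes of the sets involved, so that its expectation is exactly $n\Lambda$. We need no typical sets, no estimates of binomial coefficients and no concavity of $\Lambda$.

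From the literature we use only two standard coding facts, stated below.

\subsection*{Mathematical setup}

We work with any Logic System in the sense of \cite{long}. There is a finite set $\mathcal M$ of $n\ge1$ models, and each statement $\mathtt s$ has a \emph{kernel} $\kappa(\mathtt s)\subseteq\mathcal M$. Entailment is inclusion: $\mathtt s\vdash\mathtt t$ if and only if $\kappa(\mathtt s)\subseteq\kappa(\mathtt t)$. Every $T\subseteq\mathcal M$ is the kernel of a designated statement $\ell(T)$. In propositional logic on $m$ variables, $n=2^m$, a kernel is a set of satisfying assignments, and $\ell$ may be taken to be disjunctive normal form. Logarithms are to base 2.

{\bf Observations.}
The sender, Alice, holds a statement $\sS$ and a query $\sQ$. The receiver, Bob, holds a statement $\sR$, which Alice may or may not know. The three are random and satisfy $\sS\vdash\sQ\vdash\sR$. Their kernels are therefore nested, and we write them as $S\subseteq Q\subseteq R$.

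{\bf Communication and deduction.}
The parties agree in advance on a deterministic protocol, which may depend on the distribution of $(\sS,\sQ,\sR)$. The \emph{transcript} is the string of all bits sent in either direction, and the \emph{cost} is its expected length. Messages are self-delimiting, so for each value of $\sR$ the possible transcripts form a prefix-free set. From $\sR$ and the transcript, Bob must always produce a statement $\hat\sS$ with $\sS\vdash\hat\sS\vdash\sQ$. Equivalently, he must find a set $T$ with
\[
S\subseteq T\subseteq Q,
\]
after which he can output $\ell(T)$. We call such a set a \emph{solution}.

{\bf Probabilistic model.}
Let $p_s,p_q,p_r$ be the expectations of $|S|/n$, $|Q|/n$, $|R|/n$. As in \cite{short}, we take $p_s\le p_q<p_r$. The upper bounds require nothing further.

The lower bound concerns the \emph{i.i.d.\ model}: given $\sR$, the points of $R$ fall independently into $S$, $Q\setminus S$ and $R\setminus Q$, with probabilities proportional to $p_s$, $p_q-p_s$ and $p_r-p_q$. This holds when each kernel is sampled i.i.d.\ from the next larger one and the wording of $\sR$ reveals nothing about $(S,Q)$ beyond what $R$ does. Some such condition on the wording is unavoidable, since $\sR$ could otherwise spell out $S$.

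{\bf Two coding facts.}
A random string with values in a prefix-free set has expected length at least its entropy \cite[Chapter~5]{ct}. The Elias delta code \cite{elias} is a prefix-free code for the positive integers that spends at most $\log i+2\log(1+\log i)+1$ bits on $i$.

\subsection*{Overview of results}

The logical semantic entropy of \cite{short} is
\[
\Lambda(a,b)=a\log\frac{a+b}{a}+b\log\frac{a+b}{b}=(a+b)\,h\Big(\frac{a}{a+b}\Big),
\]
where $h$ is the binary entropy function and $\Lambda(0,b)=0$. Throughout, we put
\[
a=p_s,\qquad b=p_r-p_q,\qquad \theta=\frac{a}{a+b},\qquad \Lambda=\Lambda(a,b).
\]
Note that $\Lambda\le a+b\le1$.

\begin{theorem}\label{thm:main}
Let $(\sS,\sQ,\sR)$ have any distribution with $\sS\vdash\sQ\vdash\sR$ and $p_q<p_r$.
\begin{enumerate}
\item[(i)] If Alice does not know $\sR$, there is a protocol with at most four messages whose cost is at most $n\Lambda+4\log(n+1)+6$.
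\item[(ii)] If Alice knows $\sR$, the same bound holds with a single message from Alice to Bob.
\item[(iii)] In the i.i.d.\ model, every protocol costs at least $n\Lambda$, whatever the number of messages and whether or not Alice knows $\sR$.
\end{enumerate}
\end{theorem}

For $n=2^m$, the upper bound divided by $n$ is at most $\Lambda+(4m+10)/2^m$. Thus Theorem~1 of \cite{short} consists of parts (ii) and (iii), together with the case $\sQ=\sS$ of part (i). Weaker queries with $\sR$ unknown to Alice are also considered in \cite[Theorem~8]{long}, so we claim no priority for that extension.

{\bf Solution architecture.}
The parties share a list $T_1,T_2,\ldots$ in which every subset of $\mathcal M$ occurs. Define
\[
\delta=(1-\theta)^{\,n-|R|},\qquad L=\Big\lceil\frac1{n\delta}\Big\rceil ,
\]
and cut the list into consecutive blocks of length $L$. The protocol is as follows.
\begin{enumerate}
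\item Bob sends $|R|$ in $\lceil\log(n+1)\rceil$ bits. Both parties now know $L$.
\item Alice finds the least $J$ for which $T_J$ is a solution. She sends its block number $I=\lceil J/L\rceil$ in the Elias code.
\item Bob sends one bit, saying whether block $I$ has exactly one position $j$ with $T_j\subseteq R$. If so, he takes $T=T_j$ and the conversation ends.
\item Otherwise Alice sends $S$ as an $n$-bit vector, and Bob takes $T=S$.
\end{enumerate}
The index $J$ exists because $S$ is a solution and occurs in the list. Since $T_J\subseteq Q\subseteq R$, a unique position in step~3 must be $J$. Hence Bob always ends with a solution, and only the cost remains to be bounded.

\subsection*{Proof of the theorem}

{\bf Alice does not know $\sR$.}
If $p_s=0$, then $S$ is almost surely empty. Alice sends one bit to say whether it is, followed by $S$ if it is not, at a cost of one bit. So assume that $0<\theta<1$.

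Draw $T_1,T_2,\ldots$ independently of each other and of the inputs, putting each point of $\mathcal M$ in each $T_j$ independently with probability $\theta$. Almost surely every subset occurs. Fix the inputs for the moment, and set $w=\theta^{|S|}(1-\theta)^{|R\setminus Q|}$. Then
\begin{equation}\label{eq:key}
\Pr(T_j\subseteq R)=\delta,\qquad
\Pr(T_j\text{ is a solution})=\theta^{|S|}(1-\theta)^{\,n-|Q|}=\delta w .
\end{equation}

\emph{Step 4 is rare.} Condition on $J$. Entries after $J$ keep their original law, and entries before $J$ are conditioned not to be solutions. Every solution is a subset of $R$, so this conditioning cannot raise the probability of being a subset of $R$. Each of the other $L-1$ entries of block $I$ is therefore a subset of $R$ with probability at most $\delta$. Step~4 thus occurs with probability at most $(L-1)\delta\le1/n$, and contributes at most one bit on average.

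\emph{The block number is short.} By \eqref{eq:key}, $J$ is geometric with mean $1/(\delta w)$. Since $I\le1+J/L\le1+n\delta J$, we have $\E I\le1+n/w\le(n+1)/w$. Jensen's inequality gives
\[
\E\log I\le\log(n+1)+|S|\log\frac1\theta+|R\setminus Q|\log\frac1{1-\theta}.
\]
Now average over the inputs as well. Since $\E|S|=na$ and $\E|R\setminus Q|=nb$,
\[
\E\log I\le\log(n+1)+n\Lambda\le2n .
\]
By Jensen's inequality again, the expected length of step~2 is at most
\[
\E\log I+2\log(1+\E\log I)+1\le n\Lambda+3\log(n+1)+3 .
\]

Steps 1, 3 and 4 add at most $\log(n+1)+3$ bits on average. The cost, averaged over the list, is therefore at most $n\Lambda+4\log(n+1)+6$. With positive probability the list has cost no greater than this bound, and with probability one it contains every subset. Fixing a list with both properties proves (i).

{\bf Alice knows $\sR$.}
She can compute Bob's messages herself, so she runs the protocol of (i) alone and sends the transcript as one message. The transcripts form a prefix-free set, and Bob decodes as before. This proves (ii).

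{\bf The lower bound.}
Let $\Pi$ be the transcript of any protocol, let $D=Q\setminus S$, and condition on $Z=(\sR,D)$. Bob's solution $T$ is a function of $\sR$ and $\Pi$, and $S\subseteq T\subseteq Q$ forces $S=T\setminus D$. So $\Pi$ and $Z$ determine $S$. Given $Z$, the transcript lies in a prefix-free set, and in the i.i.d.\ model the points of $R\setminus D$ belong to $S$ independently with probability $\theta$. Hence
\[
\E\,\mathrm{length}(\Pi)\ \ge\ H(\Pi\mid Z)\ \ge\ H(S\mid Z)
\ =\ \E|R\setminus D|\;h(\theta)\ =\ n(a+b)\,h(\theta)\ =\ n\Lambda .
\]
This proves (iii).\hfill$\square$

\subsection*{Implications and next steps}

Equation~\eqref{eq:key} explains the ``No Need to Know'' phenomenon of \cite{short}. Solutions occur in the list with density $\delta w$. Bob's own knowledge accounts for the factor $\delta$, and Alice pays only for $w$. The number $\delta$ depends on Bob's statement only through $|R|$, so that size is all she needs in order to choose the block length.

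The protocol also applies to the misinformation setting of \cite{short}, in which $\sQ=\sS$ and $S\cap R=\emptyset$. Suppose that $p_s+p_r<1$, and let Bob use $\mathcal M\setminus R$ in place of $R$. Part (i) then gives a cost of at most $n\Lambda(p_s,1-p_r-p_s)+4\log(n+1)+6$, without Alice knowing what Bob believes.

Only a finite initial segment of the list is ever consulted. That segment may be exponentially long, however, and it is chosen by averaging against the given distribution. The proof therefore does not supply efficient codes; practical constructions are developed in \cite{long}.

\end{document}
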